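\documentclass[conference,10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}{Remark}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Ex}[1]{\mathbb{E}[#1]}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\bmc}{\mathbf{c}}
\newcommand{\bmg}{\mathbf{g}}
\newcommand{\bmw}{\mathbf{w}}
\newcommand{\bmx}{\mathbf{x}}
\newcommand{\bmy}{\mathbf{y}}
\newcommand{\bmz}{\mathbf{z}}
\newcommand{\ybar}{\bar{\mathbf{y}}}
\newcommand{\xhat}{\hat{\mathbf{x}}^{\textnormal{L-MMSE}}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\Cx}{\mathbf{C}_{\mathbf{x}}}
\newcommand{\Cw}{\mathbf{C}_{\mathbf{w}}}
\newcommand{\Cz}{\mathbf{C}_{\mathbf{z}}}
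\newcommand{\Cy}{\mathbf{C}_{\bar{\mathbf{y}}}}

\begin{document}

\title{Linearized Binary Regression from a Single Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In 2018, Lan, Chiang, and Studer found the linear minimum mean-squared error (L-MMSE) estimator for a smoothed probit model in closed form. Their formula involves two matrices: the covariance of the measurements and their cross-covariance with the signal. The usual derivations compute the two by separate arguments. We show that one argument is enough. The arcsine identity, which measures an angle in the plane, gives the covariance, and its derivative at zero gives the cross-covariance. The resulting proof is self-contained, evaluates no Gaussian integral, and uses none of the results of Bussgang, Brillinger, Stein, or Price. It treats smoothed and binary measurements together and also shows that the matrix inverse in the estimator exists.
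\end{abstract}

\section{Introduction}

Suppose that a signal $\bmx\in\reals^N$ is to be recovered from the $M$ measurements
\begin{align}\label{eq:model}
\ybar=f_\sigma(\bD\bmx+\bmw),
\end{align}
where $\bD\in\reals^{M\times N}$ is a fixed design matrix and $\bmw\in\reals^M$ is noise. The nonlinearity acts on each entry and is given by
\begin{align*}
f_\sigma(t)=2\Phi(t/\sigma)-1\ \text{ for }\sigma>0,\qquad f_0(t)=\sign(t).
\end{align*}
We write $\Phi$ for the standard normal distribution function and set $\sign(0)=1$. With Gaussian noise, $\sigma=0$ is \emph{probit regression} and $\sigma>0$ is its smoothed version.

The L-MMSE estimator is the estimator $\hat\bmx=\bW\ybar$ whose matrix $\bW\in\reals^{N\times M}$ minimizes the mean-squared error
\begin{align}\label{eq:mse}
\textit{MSE}(\hat\bmx)=\Ex{\|\bmx-\hat\bmx\|^2}.
\end{align}
It is determined by the moments $\Ex{\ybar\ybar^T}$ and $\Ex{\ybar\bmx^T}$, so the work lies in computing these.

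\subsection{Relevant Prior Art}

\subsubsection{Estimators}
Lan, Chiang, and Studer \cite[Thm.~1]{lan} determined the L-MMSE estimator for \eqref{eq:model} with Gaussian signal and noise. To obtain $\Ex{\ybar\bmx^T}$, they combine a lemma of Brillinger, Stein's lemma, and a Gaussian integral. To obtain $\Ex{\ybar\ybar^T}$, they integrate out one variable, pass to a triple integral, and evaluate it in an explicitly constructed orthonormal frame. For $\sigma=0$, the estimator had appeared in wireless communications \cite{li}, where it is deduced from Bussgang's theorem together with the arcsine law. The binary case was extended to nonzero means in \cite{rasch}.

\subsubsection{Analytical Results}
Both moments are classical. The arcsine law for the signs of two Gaussian variables is due to Sheppard \cite{sheppard}, and its proof by a random separating hyperplane is familiar from Goemans and Williamson \cite{gw}. The smoothed law goes back to Baum \cite{baum} and is known in machine learning through Williams \cite{williams}. The shortest derivation we know is that of Cho and Saul \cite[App.~C]{cho}, who reduce it to the unsmoothed law with two auxiliary Gaussian variables. Theirs is the closest earlier work: Step~1 below is their reduction followed by the hyperplane argument, and we claim no novelty for it.

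The cross-covariance is normally obtained from Bussgang's theorem \cite{bussgang}. Its short proof, presented in \cite{demir}, regresses one Gaussian variable on the other and uses the independence of the residual. This leaves a constant, the Bussgang gain, to be found by integration. Alternatively, Price's theorem \cite{price} yields a differential equation for each moment, whose right-hand side must then be evaluated and integrated.

\subsection{Contributions}
We prove \cite[Thm.~1]{lan} in full without a separate theory for the cross-covariance. Since $f_1$ is linear to first order at the origin, the entry $x_n$ is, up to scale, the limit of a fictitious probit measurement $f_1(\varepsilon x_n)$ as $\varepsilon\to0$. The identity that correlates two measurements therefore also correlates a measurement with the signal. This observation is elementary, but we have not seen it used to derive the estimator. The same proof covers $\sigma=0$ and singular signal covariances, and it establishes the invertibility of $\Ex{\ybar\ybar^T}$, which \cite{lan} leaves implicit.

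\section{Linearized Probit Regression}

Let $\bmx$ and $\bmw$ be independent zero-mean Gaussian vectors with covariance matrices $\Cx$ and $\Cw$, and let $\sigma\ge0$. As in \cite{lan}, the matrix $\Cw$ is invertible and $\bD$ is arbitrary. We do not need $\Cx$ to be invertible. The vector $\bmz=\bD\bmx+\bmw$ satisfies
\begin{align*}
\Cz=\Ex{\bmz\bmz^T}=\bD\Cx\bD^T+\Cw,\qquad \Ex{\bmz\bmx^T}=\bD\Cx.
\end{align*}
Put $s_m=(\sigma^2+[\Cz]_{m,m})^{1/2}>0$ and $\bS=\diag(s_1,\dots,s_M)$.

\subsection{Linear Minimum Mean-Squared Error Estimator}

In this notation, the theorem of Lan, Chiang, and Studer takes the following form, with $\arcsin$ applied entry by entry.

\begin{thm}\label{thm:main}
The model \eqref{eq:model} has the unique L-MMSE estimator
\begin{align}\label{eq:lmmse}
\xhat=\bE^T\Cy^{-1}\ybar,
\end{align}
where $\bE=\Ex{\ybar\bmx^T}$ and the positive definite matrix $\Cy=\Ex{\ybar\ybar^T}$ are given by
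\begin{align}
\bE&=\sqrt{2/\pi}\;\bS^{-1}\bD\Cx,\label{eq:E}\\
\Cy&=\tfrac{2}{\pi}\arcsin(\bS^{-1}\Cz\bS^{-1}).\label{eq:C}
\end{align}
\end{thm}

\begin{rem}
By symmetry, $\ybar$ has mean zero. Hence $\Cy$ is its covariance matrix, and adding a constant offset to $\bW\ybar$ cannot lower the MSE.
\end{rem}

\begin{proof}
We prove one scalar identity, read off both matrices from it, and complete a square.

\emph{Step 1 (Arcsine Identity):}
Let $(a,b)$ be a zero-mean Gaussian pair, possibly degenerate. Let $\sigma,\tau\ge0$ be such that $\alpha=(\sigma^2+\Ex{a^2})^{1/2}$ and $\beta=(\tau^2+\Ex{b^2})^{1/2}$ are positive. We claim that
\begin{align}\label{eq:key}
\Ex{f_\sigma(a)f_\tau(b)}=\frac{2}{\pi}\arcsin\frac{\Ex{ab}}{\alpha\beta}.
\end{align}
Take standard normal variables $u$ and $v$, independent of each other and of $(a,b)$. By the definition of $\Phi$, we have $f_\sigma(t)=\Ex{\sign(t+\sigma u)}$ for every real $t$. Conditioning on $(a,b)$ shows that the left side of \eqref{eq:key} equals $\Ex{\sign(p)\sign(q)}$, where
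\begin{align*}
p=(a+\sigma u)/\alpha,\qquad q=(b+\tau v)/\beta.
\end{align*}
The Gaussian pair $(p,q)$ has unit variances and correlation $\Ex{ab}/(\alpha\beta)$, which we write as $\cos\theta$ with $\theta\in[0,\pi]$. It is thus distributed as the inner products of a standard normal vector $\bmg\in\reals^2$ with two unit vectors at angle $\theta$. Almost surely, the two signs differ exactly when the line $\bmg^\perp$ separates these vectors. The direction of this line is uniform, so this has probability $\theta/\pi$. Hence
\begin{align*}
\Ex{\sign(p)\sign(q)}=1-\tfrac{2\theta}{\pi}=\tfrac{2}{\pi}\arcsin(\cos\theta),
\end{align*}
which is \eqref{eq:key}.

\emph{Step 2 (Both Matrices):}
For $(a,b)=(z_m,z_k)$ and $\tau=\sigma$, identity \eqref{eq:key} is entry $(m,k)$ of \eqref{eq:C}, the case $m=k$ included. For $(a,b)=(z_m,\varepsilon x_n)$ and $\tau=1$, it reads
\begin{align*}
\Ex{\bar y_m f_1(\varepsilon x_n)}
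=\frac{2}{\pi}\arcsin\frac{\varepsilon\,[\bD\Cx]_{m,n}}{s_m\sqrt{1+\varepsilon^2[\Cx]_{n,n}}}.
\end{align*}
Divide by $\varepsilon$ and let $\varepsilon\to0$. Since $f_1(0)=0$ and $|f_1'|\le f_1'(0)=\sqrt{2/\pi}$, we have $|\bar y_m f_1(\varepsilon x_n)/\varepsilon|\le|x_n|$. Dominated convergence gives
\begin{align*}
\sqrt{\frac{2}{\pi}}\;\Ex{\bar y_m x_n}=\frac{2}{\pi}\,\frac{[\bD\Cx]_{m,n}}{s_m},
\end{align*}
which is entry $(m,n)$ of \eqref{eq:E}.

\emph{Step 3 (L-MMSE Estimator):}
Let $\bmc\in\reals^M$ be nonzero. Because $\Cz\succeq\Cw\succ0$, the vector $\bmz$ falls in each open orthant with positive probability. On an orthant whose signs match the nonzero entries of $\bmc$, we have $\bmc^T\ybar>0$, as $f_\sigma$ preserves signs. Thus $\bmc^T\Cy\bmc=\Ex{(\bmc^T\ybar)^2}>0$, and $\Cy$ is positive definite.

Put $\bW_\star=\bE^T\Cy^{-1}$. Expanding \eqref{eq:mse} gives, for every $\bW$,
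\begin{align}
\textit{MSE}(\bW\ybar)&=\tr(\Cx-2\bW\bE+\bW\Cy\bW^T)\notag\\
&=\tr(\Cx-\bE^T\Cy^{-1}\bE)\notag\\
&\quad+\tr\big((\bW-\bW_\star)\Cy(\bW-\bW_\star)^T\big).\label{eq:square}
\end{align}
The last term is zero for $\bW=\bW_\star$ and positive otherwise.
\end{proof}

\subsection{Mean-Squared Error and Binary Measurements}

The two companion results \cite[Lem.~2, Cor.~3]{lan} require no further work.

\begin{lem}
The estimator \eqref{eq:lmmse} attains
\begin{align*}
\textit{MSE}(\xhat)=\tr(\Cx-\bE^T\Cy^{-1}\bE).
\end{align*}
\end{lem}
\begin{proof}
Set $\bW=\bW_\star$ in \eqref{eq:square}.
\end{proof}

Since $\sigma=0$ was allowed throughout, the binary model needs no limit in $\sigma$.

\begin{cor}
For $\bmy=\sign(\bD\bmx+\bmw)$, the L-MMSE estimator and its MSE are given by the formulas above with $\ybar=\bmy$ and $s_m=([\Cz]_{m,m})^{1/2}$.
\end{cor}

\section{Comparison of Proofs}

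Table~\ref{tbl:compare} compares three proofs of Theorem~\ref{thm:main}: the original one, the shortest we can assemble from earlier work, and the one above. The assembled proof obtains \eqref{eq:C} from \cite{cho,gw}, as in Step~1. For \eqref{eq:E}, it replaces $\bar y_m$ by $\sign(z_m+\sigma u)$, proves Bussgang's theorem by regression as in \cite{demir}, and finds the gain by evaluating the integral $\Ex{|u|}$. All three proofs end with the same quadratic minimization.

\begin{table}[t]
\centering
\caption{Ingredients used to compute $\bE$ and $\Cy$.}
\label{tbl:compare}
\begin{tabular}{@{}lccc@{}}
\toprule
 & \cite{lan} & Assembled & Here\\
\midrule
Auxiliary Gaussian variables & yes & yes & yes\\
Angle in the plane & yes & yes & yes\\
Conditional Gaussian integral & yes & -- & --\\
Three-dimensional coordinates & yes & -- & --\\
Stein's lemma & yes & -- & --\\
Bussgang/Brillinger lemma & yes & yes & --\\
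Gaussian integral for the gain & yes & yes & --\\
Derivative of \eqref{eq:key} at zero & -- & -- & yes\\
\bottomrule
\end{tabular}
\end{table}

Relative to \cite{lan}, every cited lemma and every explicit integration disappears. Relative to the assembled proof, which is already short, the saving is smaller and concerns only $\bE$. That proof establishes three facts about Gaussian variables: the arcsine identity, Bussgang's theorem, and the value of the gain. Ours establishes only the first, and replaces the other two by one application of dominated convergence. The constant $\sqrt{2/\pi}$ in \eqref{eq:E} is then the ratio of the slopes of $\frac{2}{\pi}\arcsin$ and $f_1$ at the origin.

\section{Conclusions}

The L-MMSE estimator of Lan, Chiang, and Studer and its exact MSE follow from the single identity \eqref{eq:key}, for smoothed and binary measurements alike. Applied to two measurements, the identity gives their covariance. Applied to a measurement and a vanishing multiple of the signal, it gives the cross-covariance, so the model never has to be linearized by a Bussgang decomposition.

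\end{document}
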